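\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\textbf{A Short Proof of the Lower Bounds for Non-Convex Minimization Under Unbounded Variance}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The Blum-Gladyshev (BG-0) condition lets the variance of a stochastic gradient grow with the squared distance from the initialization. Fazla, Kaya, Upadhyay, and Hashemi showed that under this condition, randomized algorithms need $\Omega(\epsilon^{-6})$ queries to find an $\epsilon$-stationary point of a smooth function, and $\Omega(\epsilon^{-4})$ queries when the oracle is mean-square smooth. Their argument is built on top of the bounded-variance theory, from which it imports a zero-chain, two gradient estimators, a mean estimation bound, and a random rotation argument. We give a short proof of both theorems that imports no lower bound machinery. The hard instance is a convex quadratic minus a sum of copies of the bump $[4-\|a\|^2]_+^2$, placed at random centers. The proof covers the full parameter ranges of the original theorems, and it allows arbitrary randomized algorithms, random stopping times, and exact function values. The classical $\Omega(\epsilon^{-4})$ bound under bounded variance is a special case.
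\end{abstract}

\section{Introduction}
We study the number of stochastic gradients needed to find an approximately stationary point of the problem
\begin{equation}
\min_{x} f(x),
\end{equation}
where $f$ is a smooth, possibly non-convex function on a Euclidean space of arbitrary finite dimension. Given a starting point $x_0$ with $f(x_0)-\inf f\le\Delta$, the goal is to return $\hat x$ with $\E[\|\nabla f(\hat x)\|]\le\epsilon$. The noise model goes back to Blum and Gladyshev \cite{blum,gladyshev}.

\begin{assumption}[BG-0 Oracle]\label{assump:oracle}
At every point $x$, the stochastic gradient $\widetilde\nabla f(x)$ satisfies
\begin{equation}
\E[\widetilde\nabla f(x)]=\nabla f(x),\qquad
\E\bigl[\|\widetilde\nabla f(x)-\nabla f(x)\|^2\bigr]\le B_v^2\|x-x_0\|^2+b_v^2 .
\end{equation}
\end{assumption}

For $B_v=0$, the complexity is of order $\epsilon^{-4}$ \cite{arjevani}. The main theorem of Fazla et al.\ \cite[Theorem 1]{fazla} raises the lower bound to $\epsilon^{-6}$ when $B_v>0$. Their idea is easy to state. A budget of $\Delta$ in function value can move all $\epsilon$-stationary points to distance $\Theta(\Delta/\epsilon)$, where the oracle may have variance $\Theta(B_v^2\Delta^2/\epsilon^2)$.

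A complete proof along the existing route is much longer than this idea. One analyzes the zero-chain of \cite{carmon} and its stochastic version from \cite{arjevani}. One then shifts the chain, multiplies it by an activation function, adds a travel function, and bounds the Hessian of the result. This handles zero-respecting algorithms. For general algorithms, \cite{fazla} appeals to the random rotation method of \cite{arjevani}. That method needs a further layer of construction, because a distant random point is nearly stationary for a chain that has only been rotated. The chain is therefore composed with a soft projection and regularized, and its smoothness and gradient bounds are proved again.

\subsection{Contributions}
We replace these layers by one function, displayed in \eqref{eq:F}. It hides \emph{points}, whereas the rotated chain hides \emph{directions}. A query can have a large inner product with an unknown direction simply by being long, but length does not bring it close to an unknown point. Unbounded queries therefore need no special treatment.

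\begin{itemize}[leftmargin=*]
\item \textbf{A Self-Contained Proof:} We prove the $\Omega(\epsilon^{-6})$ bound directly for all randomized algorithms. There is no zero-respecting stage, soft projection, random orthogonal matrix, or exponential tail bound. The probabilistic tools are the symmetry of the sphere and Markov's inequality.
\item \textbf{One Building Block:} A single bump function creates the chain and keeps it far from $x_0$. No activation function is needed, and smoothness follows from composing the bump with an affine map.
\item \textbf{One Oracle for Both Bounds:} The same function and oracle give the $\Omega(\epsilon^{-4})$ bound under mean-square smoothness \cite[Theorem 2]{fazla}. Only the length of the chain changes, and no mean estimation argument is used.
\end{itemize}

\noindent\textbf{Notation:} All vector norms are Euclidean, and $[a]_+=\max\{a,0\}$. The symbol $\Omega(\cdot)$ in our theorems hides only a numerical constant. By translation, we take $x_0=0$.

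\section{Related Work}\label{sec:related}
\noindent\textbf{Variance assumptions.} Alacaoglu, Malitsky, and Wright \cite{alacaoglu} compare BG-0 with other relaxations of bounded variance. Upper bounds of order $\epsilon^{-6}$ and $\epsilon^{-4}$ appear in \cite{fazla}, and were later obtained for normalized methods \cite{upadhyay}. Wu \cite{wu} shows that single-sample SGD attains the first of these rates, and cites \cite{fazla} for its optimality. We do not revisit upper bounds.

\noindent\textbf{Information-theoretic lower bounds.} Chain constructions go back to Nesterov \cite{nesterov}. Carmon et al.\ \cite{carmon} developed a non-convex chain and extended it to randomized algorithms, using a soft projection and the random rotations of Woodworth and Srebro \cite{woodworth}. Arjevani et al.\ \cite{arjevani} added noise that slows progress along the chain. This architecture remains in use. For instance, Liang and Luo \cite{liang} change the component functions of the chain, but keep the rotation, the soft projection, and the added regularizer.

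\noindent\textbf{Ideas taken from earlier work.} The two theorems, and the idea of placing a noisy chain at distance $\Theta(\Delta/\epsilon)$ along an extra coordinate, are due to \cite{fazla}. Multiplying the next link by a Bernoulli variable, and selecting that link continuously to obtain mean-square smoothness, are due to \cite{arjevani}. The confining quadratic and the inspection of the first unfinished link come from \cite{carmon}, where a localized bump also appears, in the distance-based bound. Coupling the true oracle with a less informative one, and exploiting spherical symmetry outside the span of the queries, are standard arguments; see, e.g., \cite{woodworth,carmon,diakonikolas}. What we add is the instance \eqref{eq:h}--\eqref{eq:g}, on which each of these ideas takes a few lines.

\section{Lower Bounds under the BG-0 Condition}\label{sec:lower_bounds}
We use the protocol of \cite{arjevani}, with a random stopping time. Fix any integer $K\ge1$. In each round, the algorithm submits up to $K$ points. The oracle draws one fresh seed, and returns the exact value of $f$ and the stochastic gradient with that seed at each point. The queries, the decision to stop, and the output $\hat x$ are measurable functions of the earlier responses and of the algorithm's own seed. We write $N$ for the number of rounds, which is at most the number of queries. The usual model is $K=1$, and variance reduction uses $K=2$.

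\begin{assumption}[Smoothness]\label{assump:smooth}
The gradient $\nabla f$ is $L$-Lipschitz.
\end{assumption}

\begin{theorem}[Smooth Case]\label{thm:smooth}
Let $L,\Delta,\epsilon>0$ and $B_v,b_v\ge0$ satisfy $C\epsilon^2\le L\Delta$, where $C=2\cdot10^5$. Suppose a randomized algorithm achieves $\E[\|\nabla f(\hat x)\|]\le\epsilon$ on every instance that satisfies $f(x_0)-\inf f\le\Delta$ and Assumptions \ref{assump:oracle} and \ref{assump:smooth}. Then, on some such instance,
\begin{equation}
\E[N]=\Omega\left(\frac{B_v^2L\Delta^3}{\epsilon^6}+\frac{b_v^2L\Delta}{\epsilon^4}+\frac{L\Delta}{\epsilon^2}\right).
\end{equation}
\end{theorem}

We prove this in Appendix \ref{app:smooth}. The bound is a product of two factors. The algorithm has to locate $T=\Theta(L\Delta/\epsilon^2)$ hidden points in order. Each takes about $1/p$ rounds, where $1/p=\Theta(1+B_v^2\Delta^2/\epsilon^4+b_v^2/\epsilon^2)$ is set by the variance available at distance $\Theta(\Delta/\epsilon)$.

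The second result concerns oracles whose responses to a common seed vary regularly with the query.

\begin{assumption}[Mean-Square Smoothness]\label{assump:mss}
For any two points $x,x'$ evaluated with the same seed, $\E[\|\widetilde\nabla f(x)-\widetilde\nabla f(x')\|^2]\le\bar L^2\|x-x'\|^2$.
\end{assumption}

\begin{theorem}[Mean-Square Smooth Case]\label{thm:mss}
Let $\bar L,\Delta,\epsilon>0$ and $B_v,b_v\ge0$ satisfy
\begin{equation}\label{eq:range}
C\epsilon^2+1400\,b_v\epsilon+5B_v\Delta\le\bar L\Delta .
\end{equation}
Suppose a randomized algorithm achieves $\E[\|\nabla f(\hat x)\|]\le\epsilon$ on every instance that satisfies $f(x_0)-\inf f\le\Delta$ and Assumptions \ref{assump:oracle} and \ref{assump:mss}. Then, on some such instance,
\begin{equation}
\E[N]=\Omega\left(\frac{B_v\bar L\Delta^2}{\epsilon^4}+\frac{b_v\bar L\Delta}{\epsilon^3}+\frac{B_v^2\Delta^2}{\epsilon^4}+\frac{b_v^2}{\epsilon^2}\right).
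\end{equation}
\end{theorem}

We prove this in Appendix \ref{app:mss}, by shortening the chain by a factor of $\sqrt p$.

\begin{remark}[Parameter Ranges]
Both ranges contain those of \cite{fazla}, with the constants $\ell_1=152$, $\bar\ell_1=328$, and $\varsigma=23$ used there. For the first theorem, $1536\ell_1=233472>C$. For the second, squaring the hypothesis of \cite[Theorem 2]{fazla} twice gives
\[
(16\varsigma\epsilon^2)^2+(8b_v\epsilon)^2+(B_v\Delta)^2\le\bigl(\varsigma\bar L\Delta/(96\bar\ell_1)\bigr)^2 .
\]
Hence each of $368\epsilon^2$, $8b_v\epsilon$, and $B_v\Delta$ is at most $\bar L\Delta/1369$. The left side of \eqref{eq:range} is then at most $(544+175+5)\bar L\Delta/1369<\bar L\Delta$.
\end{remark}

\section{Let's Dig Some Wells!}\label{sec:instance}
Fix integers $T,d\ge1$, a probability $p\in(0,1]$, and \emph{centers} $c_1,\dots,c_T\in\R^d$ of norm $3$. A point $x=(u,y_1,\dots,y_T)$ consists of a scalar $u$ and $T$ blocks $y_i\in\R^d$. Put
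\begin{equation}\label{eq:h}
s=\frac uT-3,\qquad v_i=y_i-c_i,\qquad
h_i=\Bigl[4-s^2-\|v_{i-1}\|^2-\tfrac1{16}\|v_i\|^2\Bigr]_+\qquad(1\le i\le T),
\end{equation}
with the conventions $v_0=0$ and $h_{T+1}=0$. The hard function is
\begin{equation}\label{eq:F}
\boxed{\;F(x)=\frac T2s^2+\frac12\sum_{i=1}^T\|y_i\|^2-12\sum_{i=1}^Th_i^2\;}
\end{equation}
and its gradient is
\begin{equation}\label{eq:grad}
\partial_uF=s\Bigl(1+\frac{48}T\sum_{i=1}^Th_i\Bigr),\qquad
\nabla_{y_i}F=y_i+(3h_i+48h_{i+1})\,v_i .
\end{equation}

Each term $-12h_i^2$ is a well that is narrow in $y_{i-1}$ and wide in $y_i$. It can be felt only when $y_{i-1}$ is close to $c_{i-1}$, and it then pulls $y_i$ toward $c_i$. All the wells share the variable $s$, which places them at distance at least $T$ from the origin. Sharing $s$ among $T$ wells does not harm smoothness, because $s$ changes at rate $1/T$.

The oracle usually withholds the pull of the last active well. With $z\sim\mathrm{Ber}(p)$, define
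\begin{equation}\label{eq:g}
\begin{gathered}
w_i=\max_{j\ge i}h_j-\max_{j>i}h_j,\qquad e(x)=(0,\,3w_1v_1,\dots,3w_Tv_T),\\
g(x,z)=\nabla F(x)+\Bigl(\frac zp-1\Bigr)e(x).
\end{gathered}
\end{equation}
Thus $g$ is unbiased, with variance $(1/p-1)\|e(x)\|^2$. The weights $w_i$ telescope, so this variance does not grow with $T$. We write $g_i$ for the $y_i$-block of $g$.

\section{Conclusion}
A quadratic with a chain of randomly centered wells suffices for both BG-0 lower bounds. Setting $B_v=0$ in Theorem \ref{thm:smooth} also gives a short proof of the $\Omega(\epsilon^{-4})$ bound of \cite{arjevani}. We have not optimized the dimension, which the theorems of \cite{fazla} leave unrestricted. Our instance has dimension $\mathcal O(KT^3/p)$, compared with $\widetilde{\mathcal O}(KT^2/p)$ for the rotated chain of \cite{arjevani}.

\appendix
\section{Proofs of the Results in Section \ref{sec:lower_bounds}}
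We first record the deterministic properties of the instance.

\begin{lemma}[Properties of the Wells]\label{lem:wells}
For every choice of centers, the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $F(0)-\inf F\le200T$, and $\nabla F$ is $409$-Lipschitz.
\item If $\|v_T\|\ge1$, then $\|\nabla F(x)\|\ge1$.
\item $\|e(x)\|\le96$ for all $x$, and $e(x)=0$ if $\|x\|\le T$.
\item Let $k\ge0$ be an integer and $z\in\{0,1\}$. If $\|v_i\|\ge2$ for all $i>k$, then $g_i(x,z)=y_i$ for all $i>k+z$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) At the origin $s=-3$, so every $h_i$ vanishes and $F(0)=9T/2$. Since $h_i\le4$, we have $F\ge-192T$ everywhere.

For smoothness, write $h_i^2=\psi(a_i(x))$, where $\psi(a)=[4-\|a\|^2]_+^2$ and $a_i(x)=(s,v_{i-1},v_i/4)$. The gradient of $\psi$ is continuous and vanishes for $\|a\|\ge2$. For $\|a\|<2$, the Hessian $8aa^\top-4(4-\|a\|^2)I$ has eigenvalues in $[-16,32]$. So $\nabla\psi$ is $32$-Lipschitz. The maps $a_i$ are affine, and
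\begin{equation}\label{eq:affine}
\sum_{i=1}^T\|a_i(x)-a_i(x')\|^2\le\frac{(u-u')^2}{T}+\frac{17}{16}\sum_{i=1}^T\|y_i-y_i'\|^2\le\frac{17}{16}\|x-x'\|^2 .
\end{equation}
The quadratic part of $F$ has a $1$-Lipschitz gradient. Hence $\nabla F$ is Lipschitz with constant $1+12\cdot32\cdot\frac{17}{16}=409$.

(b) By \eqref{eq:grad}, $|\partial_uF|\ge|s|$, so we may assume $|s|<1$. Let $j$ be the first index with $\|v_j\|\ge1$. Substituting $y_j=c_j+v_j$ in \eqref{eq:grad} gives
\[
\|\nabla_{y_j}F\|\ge(1+3h_j)\|v_j\|-3 .
\]
If $\|v_j\|\ge4$, the right side is at least $1$. Otherwise $h_j\ge4-1-1-1=1$, and the right side is again at least $1$.

(c) We have $0\le w_i\le h_i$ and $\sum_iw_i=\max_ih_i\le4$. If $w_i>0$, then $h_i>0$, which forces $\|v_i\|<8$ and $|s|<2$. The first inequality gives $\|e(x)\|\le3\cdot4\cdot8=96$. The second gives $u>T$ whenever $e(x)\ne0$.

(d) The hypothesis gives $h_j=0$ for all $j\ge k+2$. For $i>k$ we therefore have $h_{i+1}=0$ and $w_i=h_i$, so $g_i(x,z)=y_i+(3z/p)h_iv_i$. The last term vanishes if $z=0$ or $i\ge k+2$.
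\end{proof}

Next, a few linear measurements cannot locate a random point of a high-dimensional sphere.

\begin{lemma}[Guessing a Center]\label{lem:sphere}
Let $c$ be uniform on the sphere of radius $3$ in $\R^d$, and let $m<d$. Let $q_1,\dots,q_m\in\R^d$, where each $q_j$ is a measurable function of $\langle c,q_1\rangle,\dots,\langle c,q_{j-1}\rangle$. Then
\[
\PP\Bigl(\min_{j\le m}\|q_j-c\|<2\Bigr)\le\frac{2m}{d-m}.
\]
\end{lemma}

\begin{proof}
Apply Gram-Schmidt to $q_1,\dots,q_m$ to obtain $r_1,\dots,r_m$, with $r_j=0$ if $q_j$ lies in the span of its predecessors. Conditioning a uniform point of a sphere on a fixed linear functional leaves it uniform on the corresponding slice. By induction, given the first $j-1$ measurements, the component of $c$ orthogonal to $q_1,\dots,q_{j-1}$ is uniform on a centered sphere of radius at most $3$, in a subspace of dimension at least $d-m$. The vector $r_j$ is determined by these measurements and lies in that subspace, so $\E[\langle c,r_j\rangle^2]\le9/(d-m)$.

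If $\|q_j-c\|<2$ for some $j$, then $c$ is at distance less than $2$ from the span of $r_1,\dots,r_m$. This means $\sum_j\langle c,r_j\rangle^2>9-4=5$. By Markov's inequality, the probability of this event is at most $9m/(5(d-m))$.
\end{proof}

These two lemmas give the lower bound for the unscaled instance.

\begin{lemma}[Hardness]\label{lem:hard}
Let $n=\lfloor T/(10p)\rfloor$, $m=K(n+1)$, and $d=21mT$. Draw the centers independently and uniformly from the sphere of radius $3$ in $\R^d$. If an algorithm interacting with $(F,g)$ has $\E[N]\le T/(100p)$, then $\PP(\|\nabla F(\hat x)\|\ge1)\ge7/10$. Here $\E$ and $\PP$ include the draw of the centers.
\end{lemma}

\begin{proof}
Once the algorithm stops, let it query $\hat x$ in every later round. We consider rounds $1,\dots,n+1$. Let $z_t$ be the oracle's seed in round $t$, and put $k_t=z_1+\dots+z_t$, with $k_0=0$. Call round $t$ \emph{lucky} if one of its queries has $\|v_i\|<2$ for some $i>k_{t-1}$.

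Suppose that $N\le n$, that $k_n<T$, and that no round is lucky. Then $\hat x$ is queried in round $n+1$ and has $\|v_T\|\ge2$, so $\|\nabla F(\hat x)\|\ge1$ by Lemma \ref{lem:wells}(b). Markov's inequality gives
\[
\PP(N>n)\le\frac{\E[N]}{n+1}\le\frac1{10},\qquad \PP(k_n\ge T)\le\frac{np}{T}\le\frac1{10}.
\]
It remains to show that a lucky round occurs with probability at most $1/10$.

Consider a \emph{censored} run with the same centers and seeds, in which the responses of round $t$ have $g_i$ replaced by $y_i$ for all $i>k_t$. By Lemma \ref{lem:wells}(d), censoring changes nothing in a round that is not lucky. The two runs thus make the same queries up to and including the first lucky round. So it suffices to bound the probability of a lucky round in the censored run.

Fix $i$, and condition on all seeds and on all centers other than $c_i$. The rounds with $k_{t-1}<i$ now form a fixed initial segment. Their queries are computed from responses in which block $i$ was censored. By \eqref{eq:h}--\eqref{eq:g}, every other part of a response, including the value of $F$, involves $c_i$ only through
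\[
\|v_i\|^2=\|y_i\|^2-2\langle c_i,y_i\rangle+9 .
\]
Hence the blocks $y_i$ queried in these rounds, of which there are at most $m$, satisfy the hypothesis of Lemma \ref{lem:sphere}. The probability that one of them has $\|v_i\|<2$ is at most $2m/(d-m)\le1/(10T)$. A union bound over $i$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:smooth}}\label{app:smooth}
\begin{proof}
Define a distance $D$ and the probability $p$ by
\begin{equation}\label{eq:p}
D=\frac{\Delta}{300\epsilon},\qquad
\frac1p=1+\frac{B_v^2D^2+b_v^2}{(150\epsilon)^2}
=1+\Bigl(\frac{B_v\Delta}{45000\,\epsilon^2}\Bigr)^2+\Bigl(\frac{b_v}{150\,\epsilon}\Bigr)^2 .
\end{equation}
For an integer $T\ge1$ chosen below, take $d$ as in Lemma \ref{lem:hard} and set
\begin{equation}\label{eq:scale}
\gamma=\frac{3\epsilon}2,\qquad \lambda=\frac DT,\qquad
f(x)=\gamma\lambda F(x/\lambda),\qquad \widetilde\nabla f(x)=\gamma\,g(x/\lambda,z).
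\end{equation}
By Lemma \ref{lem:wells}(a), $f(0)-\inf f\le200\gamma D=\Delta$, and $\nabla f$ is Lipschitz with constant
\begin{equation}\label{eq:lip}
\frac{409\gamma}{\lambda}=\frac{409\cdot450\,\epsilon^2T}{\Delta}\le\frac{C\epsilon^2T}{\Delta}.
\end{equation}
By Lemma \ref{lem:wells}(c), the oracle is exact when $\|x\|\le D$. Elsewhere, its variance is at most $(144\epsilon)^2(1/p-1)\le B_v^2D^2+b_v^2$. So Assumption \ref{assump:oracle} holds.

After rescaling, an algorithm for $(f,\widetilde\nabla f)$ is an algorithm for $(F,g)$. Suppose it had $\E[N]\le T/(100p)$ for every choice of centers. Averaging over the centers, Lemma \ref{lem:hard} would give $\E[\|\nabla f(\hat x)\|]\ge\frac7{10}\gamma>\epsilon$. Therefore, an algorithm that succeeds for every choice of centers satisfies, for some choice,
\begin{equation}\label{eq:main}
\E[N]>\frac{T}{100p}.
\end{equation}

Now take $T=\lfloor L\Delta/(C\epsilon^2)\rfloor$. By hypothesis $T\ge1$, so $T\ge L\Delta/(2C\epsilon^2)$. Assumption \ref{assump:smooth} holds by \eqref{eq:lip}, and substituting \eqref{eq:p} into \eqref{eq:main} gives the theorem.
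\end{proof}

\subsection{Proof of Theorem \ref{thm:mss}}\label{app:mss}
\begin{proof}
We first show that $e$ is Lipschitz. The function $a\mapsto[4-\|a\|^2]_+$ is $4$-Lipschitz, so by \eqref{eq:affine} the map $x\mapsto h=(h_1,\dots,h_T)$ is $5$-Lipschitz.

The map $h\mapsto w$ is continuous, and it is linear on each of the finitely many cones in which the ordering of $h_1,\dots,h_T$ is fixed. In the interior of such a cone, let $i_1<\dots<i_r=T$ be the indices whose entry exceeds all later entries, and put $i_{r+1}=T+1$. Then $w_{i_l}=h_{i_l}-h_{i_{l+1}}$, and all other $w_i$ vanish. This linear map has norm at most $2$. Hence $h\mapsto w$ is $2$-Lipschitz, and $x\mapsto w$ is $10$-Lipschitz.

For two points $x,x'$, we have
\[
\|w_iv_i-w_i'v_i'\|\le8|w_i-w_i'|+4\|y_i-y_i'\| .
\]
This is trivial if $w_i=w_i'=0$. Otherwise, by symmetry, assume $w_i>0$, so that $\|v_i\|<8$, and write the difference as $(w_i-w_i')v_i+w_i'(y_i-y_i')$. It follows that $e$ is Lipschitz with constant $3(8\cdot10+4)=252$. Since $z/p-1$ has mean $0$ and variance $1/p-1$,
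\[
\E\bigl[\|g(x,z)-g(x',z)\|^2\bigr]\le\Bigl(409^2+252^2\Bigl(\frac1p-1\Bigr)\Bigr)\|x-x'\|^2\le\frac{409^2}{p}\|x-x'\|^2 .
\]

Now use the instance \eqref{eq:p}--\eqref{eq:scale} with $T=\lfloor\bar L\Delta\sqrt p/(C\epsilon^2)\rfloor$. By \eqref{eq:p} and \eqref{eq:range},
\[
\frac{C\epsilon^2}{\sqrt p}\le C\epsilon^2+5B_v\Delta+1400\,b_v\epsilon\le\bar L\Delta,
\]
so $T\ge1$. By \eqref{eq:lip}, the scaled oracle is mean-square smooth with constant at most $C\epsilon^2T/(\Delta\sqrt p)\le\bar L$. The gap bound, Assumption \ref{assump:oracle}, and \eqref{eq:main} were established for every $T\ge1$. Thus, for some choice of centers,
\[
\E[N]>\frac{T}{100p}\ge\frac1{100}\max\left\{\frac{\bar L\Delta}{2C\epsilon^2\sqrt p},\ \frac1p\right\}.
\]
By \eqref{eq:p}, the first entry of the maximum gives the first two terms of the theorem, and the second entry gives the last two.
\end{proof}

\end{document}
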